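# Signed Kernels and the Shared Budget of Data Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample from a discrete distribution can often do the work of a sample that is larger by a logarithmic factor. We ask whether, when a property depends on $d$ distributions, each sample earns its own logarithm or the samples must share one. Given samples of sizes $n_1,\dots,n_d\le m$, the task is to reproduce the expected value of the empirical estimator that has $m$ points from every distribution.

Our first main result determines when this is possible for all additive Lipschitz properties, with $d$ as large as a small power of $m$. Up to absolute constants, a fixed small error is attainable if and only if
$$\sum_{i=1}^d\frac{(m-n_i)^2}{m\,n_i}\ \lesssim\ \log m .$$
Thus $d$ samples of size $n$ can be amplified by a factor of $1+\Theta\big((\log n)/d+\sqrt{(\log n)/d}\big)$. Beyond this range, no estimator improves on the empirical one by more than a constant factor in the worst case. The estimator uses signed kernels that approximately undo Poisson thinning, and the converse uses wiretap codes. Our second result shows that samples at well-separated scales have separate budgets.

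**Keywords:** Property Estimation; Data Amplification; Unseen Species; Wiretap Channel

## 1. Introduction

Predicting what a larger sample would show is an old statistical task (Good and Toulmin, 1956; Efron and Thisted, 1976). For the number of distinct species, $n$ observations permit extrapolation to order $n\log n$ observations and no further (Orlitsky et al., 2016; Valiant and Valiant, 2016). Hao et al. (2018) and Hao and Orlitsky (2020) found similar gains for general properties of one distribution, and named the phenomenon *data amplification*.

For several distributions, two known results point in different directions. Raghunathan et al. (2017) predict the total number of new species in $d$ populations, with a logarithmic gain for every population and no dependence on $d$. Hao and Li (2020) treat a broad class of additive Lipschitz properties by Bessel smoothing. They obtain an amplification factor of order $\varepsilon\sqrt{\log n}/d^{3/2}$ at error $\varepsilon$, and give no converse. Their formulation assigns a separate factor to each sample, which suggests a question: *does amplifying one sample reduce how much the others can be amplified?*

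We show that it does, and we find the rate of exchange. When samples are brought to a common size $m$, a factor $a$ costs $(a-1)^2/a$. These costs add across distributions, and the total available is of order $\log m$. The law holds for arbitrarily unequal sample sizes.

**Paper outline** Section 2 gives examples and Section 3 states the results. Section 4 describes the methods and the estimator, and Section 5 compares them with earlier work. All proofs are in the appendices, whose organization is described in Appendix A.

## 2. Two Examples of Amplification Problems

**Notation** Write $\Delta_k$ for the set of distributions on $[k]=\{1,\dots,k\}$. For $p=(p_1,\dots,p_d)\in\Delta_k^d$, put $p(j):=(p_1(j),\dots,p_d(j))$. Products $a*\lambda$ and quotients $\lambda/a$ of vectors are coordinatewise, and $\mathbb N$ contains $0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

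#### PATTERN COUNTS

Fix a set $D\subseteq\mathbb N^d\setminus\{0\}$. Suppose $m$ individuals were collected at each of $d$ sites. How many species, on average, would have their vector of counts in $D$? We call this number, divided by $m$, a *pattern count*.

The choice $D=\{y:\min_i y_i\ge1\}$ gives the normalized common support coverage of Hao and Li (2020). Other choices count the species confined to one site, or those seen twice at most of the sites. Every pattern count falls under our results, because $\mathbb 1_D$ is 1-Lipschitz on the integer lattice and so extends to a 1-Lipschitz function on $\mathbb R_+^d$.

#### MEASURES OF SIMILARITY

Empirical estimates of the $\ell_1$ distance and of the intersection kernel $\sum_j\min_i p_i(j)$ have a bias that depends on the sample sizes. Surveys of unequal effort can be made comparable by discarding data until all have the smallest size. Amplification instead brings them to a common size that is at least the largest one.

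## 3. Main Results

**Definitions** We observe $X^n$, which consists of $n_i$ independent draws from each $p_i$. Let $m=(m_1,\dots,m_d)$ be *target sizes* with $1\le n_i\le m_i$. Let $\hat p^{(m)}$ be the tuple of empirical distributions of samples of those sizes. For a property $f:\Delta_k^d\to\mathbb R$, the quantity to be estimated is
$$T_m(f,p):=\mathbb E f\big(\hat p^{(m)}\big).$$
The *amplification vector*, its largest entry, and its *cost* are
$$a_i:=\frac{m_i}{n_i},\qquad a_*:=\max_i a_i,\qquad \kappa(a):=\sum_{i=1}^d\frac{(a_i-1)^2}{a_i}.$$

**Assumptions** We consider properties $f(p)=\sum_j f_j(p(j))$ with $|f_j(x)-f_j(x')|\le\|x-x'\|_1$. We do not impose the regularity condition of Hao and Li (2020), which requires $f_j$ to vanish whenever one of its arguments does. Over this class, the *amplification risk* is
$$R(n,m):=\sup_{k,f}\ \inf_{\hat f}\ \sup_{p\in\Delta_k^d}\ \mathbb E\big|\hat f(X^n)-T_m(f,p)\big|,$$
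where estimators may be randomized. By Jensen's inequality, an estimator with error $\varepsilon$ for $T_m$ satisfies, for every $p$,
$$\mathbb E|\hat f(X^n)-f(p)|\le\mathbb E|f(\hat p^{(m)})-f(p)|+\varepsilon.$$

**Theorems and corollaries** Until Theorem 3, all targets have a common value, also written $m$, which exceeds an absolute constant. The sample sizes $n_i$ are arbitrary. The first theorem shows that, within a logarithmic budget, the error is controlled by the smallest sample alone.

**Theorem 1** *If $d\le m^c$ and $\kappa(a)\le c\log m$, then*
$$R(n,m)\le C\,m^{-c/a_*}.$$

The second theorem shows that both the budget and the exponent have the right order.

**Theorem 2** *Let $d\le m^{1/10}$.*

1. *If $\kappa(a)\ge C\log m$, then $R(n,m)\ge c$. This bound already holds for some pattern count.*
2. *If in addition all sample sizes equal $n$, then $R(n,m)=\Theta\big(d(1-n/m)\big)$, and the empirical estimator attains this order.*
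3. *For all sample sizes, $R(n,m)\ge c\,m^{-C/a_*}$.*

Together, the two theorems describe the attainable amplification vectors at every accuracy.

**Corollary 1** *Let $d\le m^c$ and $0<\varepsilon\le c$. If*
$$\kappa(a)+a_*\log(1/\varepsilon)$$
*is at most $c\log m$, then $R(n,m)\le\varepsilon$. If it is at least $C\log m$, then $R(n,m)>\varepsilon$.*

Since $a_*\le\kappa(a)+2$, this is the criterion in the abstract when $\varepsilon$ is fixed. If $m\ge2\max_i n_i$, the criterion reads $m\sum_i 1/n_i\lesssim\log m$. For equal sample sizes we obtain the following.

**Corollary 2** *Let all sample sizes equal a sufficiently large $n$. Let $d\le n^c$ and $n^{-c}\le\varepsilon\le c$, and put $d_\varepsilon:=d+\log(1/\varepsilon)$. The largest factor $a=m/n$ with $R(n,m)\le\varepsilon$ satisfies*
$$a-1=\Theta\left(\frac{\log n}{d_\varepsilon}+\sqrt{\frac{\log n}{d_\varepsilon}}\right).$$

For $d\ge\log n$, the transition is abrupt. As $a-1$ grows from $c\sqrt{(\log n)/d}$ to $C\sqrt{(\log n)/d}$, the risk rises from at most $n^{-c}$ to order $\sqrt{d\log n}$.

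**Separated scales** Now let the targets be arbitrary. For $S\subseteq[d]$, let $R_S$ be the amplification risk of the distributions indexed by $S$ alone.

**Theorem 3** *For every partition of $[d]$ into nonempty sets $S$ and $S'$,*
$$\max\{R_S,R_{S'}\}\le R(n,m)\le R_S+R_{S'}+4\sum_{i\in S'}\sqrt{\frac{\sum_{t\in S}m_t}{n_i}}.$$

For example, take $d=\lfloor\sqrt{\log n}\rfloor$. Samples of equal size $n$ can be amplified only by a factor of order $\sqrt{\log n}$. If instead $n_1=n$ and $n_{i+1}=\lceil n_i\log^4n\rceil$, all sizes are still $n^{1+o(1)}$, yet every sample can be amplified by order $\log n/\log\log n$. Theorem 2 therefore cannot hold for arbitrary targets.

## 4. Our Techniques and Estimators

Let $P_\lambda$ be the law of $\mathrm{Poi}(\lambda)$, a vector of independent Poisson variables with mean $\lambda\in\mathbb R_+^d$. Under Poisson sampling, the counts of one symbol have law $P_\lambda$, whereas the target involves $P_{a*\lambda}$. We pass from one to the other with a kernel that may have negative entries.

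A real matrix $K$ indexed by $\mathbb N^d\times\mathbb N^d$ is a *$(V,\eta)$-amplifier* for $a$ if
$$\sup_x\sum_y|K(x,y)|\le V\qquad\text{and}\qquad\sup_\lambda\|P_\lambda K-P_{a*\lambda}\|_1\le\eta .$$
Here $V$ controls the variance and $\eta$ controls the bias.

**Proposition 1** *There is an absolute constant $C_0\ge1$ such that, for every $a\in[1,\infty)^d$ and $L\ge1$, an amplifier exists with*
$$V=e^{C_0(\kappa(a)+L)},\qquad \eta=5e^{-L/a_*}.$$

Two constructions produce the two regimes of $\kappa$. For factors near one, we randomly delete and duplicate observations, and then extrapolate the added noise to zero. This costs order $\sum_i(a_i-1)^2$. For larger factors, we write Poisson probabilities as squared Hermite coefficients and truncate one Gaussian integral to an ellipsoid. This costs order $\sum_i a_i$.

For the converse, we hide one bit in the probabilities $p(j)$ of a symbol. The counts in the $m$-sample reveal the bit, while the observed counts are almost independent of it. This is a wiretap problem in which the statistician is the eavesdropper. We construct schemes whose secrecy exponents add across distributions, to a total of order $\kappa(a)$. Once that total exceeds $2\log m$, even $m$ symbols carrying the same bit do not reveal it.

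**The estimator** Subtract constants so that $f_j(0)=0$, and extend $f_j$ to $\mathbb R_+^d$ by capping its arguments at $1$. Order the distributions so that $a_1\le\dots\le a_d$, and set
$$L:=\frac{\log m}{30C_0},\quad \gamma:=m^{-1/4},\quad r:=\lceil\sqrt m\rceil,\quad s_i:=(1-\gamma)n_i,\quad a_i':=\frac m{s_i}.$$
Let $\mathcal H$ be the set of symbols that occur among the first $r$ points of any sample. From sample $i$, take $\mathrm{Poi}(s_i)$ further points, and let $N_{ij}$ count symbol $j$ among them. If some sample runs out, output $0$.

Let $K_i$ be the amplifier of Proposition 1 for $(a_1',\dots,a_i')$. For $y\in\mathbb N^i$, define
$$h_{ij}(y):=\frac{m}{y_i+1}\left[f_j\!\left(\frac{(y_1,\dots,y_{i-1},y_i+1,0,\dots,0)}m\right)-f_j\!\left(\frac{(y_1,\dots,y_{i-1},0,\dots,0)}m\right)\right],$$
so that $|h_{ij}|\le1$. The small-probability and large-probability estimates for symbol $j$ are
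$$\hat f_j^{\rm S}:=\sum_{i:\,N_{ij}>0}\frac{N_{ij}}{s_i}\,(K_ih_{ij})(N_{1j},\dots,N_{i-1,j},N_{ij}-1),\qquad \hat f_j^{\rm L}:=f_j\!\left(\frac{N_{1j}}{s_1},\dots,\frac{N_{dj}}{s_d}\right).$$
The output is
$$\hat f:=\sum_{j\notin\mathcal H}\hat f_j^{\rm S}+\sum_{j\in\mathcal H}\hat f_j^{\rm L}.$$

## 5. Prior Results and Technique Comparisons

### 5.1. Data Amplification and Extrapolation

**Bessel smoothing** The closest result is Theorem 1 of Hao and Li (2020). At error $\varepsilon$, its hypotheses require $2.5\le a\le\varepsilon\sqrt{\log n}/(24d^{3/2})$. For fixed $\varepsilon$, it therefore applies only when $d=O((\log n)^{1/3})$. Corollary 2 gives the optimal dependence on $n$, $d$, and $\varepsilon$.

**One distribution** Hao and Orlitsky (2020) compete with the empirical estimator on $\varepsilon^2n\log n$ points, with additional error $O(\varepsilon)$, for Lipschitz properties. For unseen species, errors of the form $n^{-\Theta(1/a)}$ are due to Orlitsky et al. (2016) and were refined by Polyanskiy and Wu (2019). Part 3 of Theorem 2 is the analogue of their lower bounds, and we include it to complete Corollary 1.

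**Several populations** The guarantee of Raghunathan et al. (2017) for the total number of new species does not deteriorate with $d$. Part 1 of Theorem 2 shows that this feature cannot extend to all pattern counts.

**Sample amplification** Axelrod et al. (2020, 2024) ask for an enlarged sample that is close in total variation to a real one. For $d$-dimensional product models, including Poisson products, the optimal factor is $1+\Theta(d^{-1/2})$. This corresponds to a cost $\kappa$ of constant order. In our problem, averaging over symbols permits signed kernels and raises the budget to order $\log m$.

**Scope** Our bounds match up to absolute constants and concern the worst property in the Lipschitz class, so a particular property may be easier. We do not match the near-linear running time of Bessel smoothing, and we make no computational claim. We also do not determine the risk for targets that are unequal but not well separated.

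### 5.2. Origins of the Tools

Adding noise and then extrapolating it away is the idea of simulation-extrapolation (Cook and Stefanski, 1994). That idea and signed kernels both appear in quantum error mitigation (Temme et al., 2017). Writing Poisson probabilities as squared amplitudes is the coherent-state representation (Glauber, 1963).

The reduction to two priors on approximately normalized vectors follows Wu and Yang (2016). The secrecy tools are wiretap coding (Wyner, 1975), soft covering (Han and Verdú, 1993; Hayashi, 2006), coset coding (Ozarow and Wyner, 1984), and the XOR lemma of Sahai and Vadhan (2003). The use of a Lipschitz log-likelihood is in the spirit of Polyanskiy and Wu (2016). We prove the versions that we need.

## References

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

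B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.

J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.

B. Efron and R. Thisted. Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika*, 1976.

R. J. Glauber. Coherent and incoherent states of the radiation field. *Physical Review*, 1963.

I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

Y. Hao and P. Li. Bessel smoothing and multi-distribution property estimation. *COLT*, 2020.

Y. Hao and A. Orlitsky. Data amplification: Instance-optimal property estimation. *ICML*, 2020.

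Y. Hao, A. Orlitsky, A. T. Suresh, and Y. Wu. Data amplification: A unified and competitive approach to property estimation. *NeurIPS*, 2018.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

A. Raghunathan, G. Valiant, and J. Zou. Estimating the unseen from multiple populations. *ICML*, 2017.

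A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *Journal of the ACM*, 2003.

K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 2017.

G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 1975.

## Appendix A. Outline

Appendix B records two elementary facts. Appendix C constructs the amplifiers, and Appendix D proves Theorem 1. Appendix E constructs priors that hide a bit, and Appendix F uses them to prove Theorem 2. Appendix G proves the corollaries and Theorem 3.

## Appendix B. Preliminaries

Let each $f_j$ be 1-Lipschitz on $\mathbb R_+^d$. For any nonnegative array $q=(q_i(j))$, define
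$$\Phi_j(x):=\mathbb Ef_j\big(\mathrm{Poi}(mx)/m\big),\qquad \bar T(q):=\sum_j\Phi_j(q(j)).$$
The monotone coupling of Poisson variables shows that $\Phi_j$ is 1-Lipschitz. Compare the first $m$ and the first $\mathrm{Poi}(m)$ terms of one i.i.d. sequence. Their count vectors are at expected $\ell_1$ distance at most $\sqrt m$. Hence
$$|\bar T(p)-T_m(f,p)|\le d/\sqrt m\qquad\text{for all }p\in\Delta_k^d. \tag{1}$$

We also use that $(a-1)^2/a=a+1/a-2$ is increasing and 1-Lipschitz on $[1,\infty)$. It equals $ab^2$, where $b=1-1/a$.

## Appendix C. Construction of the Amplifiers

### C.1. Factors Close to One

**Lemma 1** *Suppose $b_i:=1-1/a_i\le1/40$ for all $i$. For $L\ge1$ and $J:=\lceil200\kappa(a)+L\rceil$, there is a $\big((4e)^J,e^{-L}\big)$-amplifier for $a$.*

**Proof** For $t\in[1,2]$, let $W_t$ be the following Markov kernel. Each observation in coordinate $i$ is independently replaced by zero, one, or two copies, with probabilities
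$$a_i(t-1)b_i,\qquad a_i(1-2tb_i),\qquad a_itb_i .$$
Put $\mu=a_i\lambda_i$ and $\tau=tb_i$. A $\mathrm{Poi}(\lambda_i)$ input gives an output with generating function $\exp(\mu(s-1)+\tau\mu(s-1)^2)$. Its law is therefore
$$Q_\tau=\sum_{l\ge0}\frac{(\tau\mu)^l}{l!}\,\partial_\mu^{2l}P_\mu .$$

For $\mu>0$, expanding the identity $\sum_yP_{\mu+u}(y)P_{\mu+v}(y)/P_\mu(y)=e^{uv/\mu}$ gives
$$\sum_y\frac{\partial_\mu^lP_\mu(y)\,\partial_\mu^{l'}P_\mu(y)}{P_\mu(y)}=l!\,\mu^{-l}\,\mathbb 1_{l=l'} .$$
By Cauchy–Schwarz, the $l$-th term of the series for $Q_\tau$ has $\ell_1$ norm at most $(2|\tau|)^l$. So the series is holomorphic for complex $|\tau|<1/2$. For $|\tau|\le1/4$,
$$\|Q_\tau\|_1^2\overset{(a)}\le\sum_y\frac{|Q_\tau(y)|^2}{P_\mu(y)}\overset{(b)}=\sum_l\binom{2l}l|\tau|^{2l}=(1-4|\tau|^2)^{-1/2}\le e^{4|\tau|^2},$$
where $(a)$ is Cauchy–Schwarz and $(b)$ is the orthogonality relation. The resulting bound is trivial when $\mu=0$.

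Fix $g:\mathbb N^d\to[-1,1]$, and let $G(t)$ be its integral against the product of the $d$ measures $Q_{tb_i}$. Then $G$ is holomorphic near the disc $|t|\le10$, where $|G|\le e^{200\sum_ib_i^2}\le e^{200\kappa(a)}$. Moreover, $G(0)=P_{a*\lambda}g$, and $G(t)=P_\lambda W_tg$ for $t\in[1,2]$.

For $0\le l\le J$, set
$$t_l:=1+\frac lJ,\qquad c_l:=\prod_{l'\ne l}\frac{t_{l'}}{t_{l'}-t_l},\qquad K:=\sum_lc_lW_{t_l}.$$
Every row of $K$ has $\ell_1$ norm at most
$$\sum_l|c_l|\le\sum_l\frac{(2J)^J}{l!\,(J-l)!}=\frac{(4J)^J}{J!}\le(4e)^J.$$
By the residue theorem,
$$\Big|G(0)-\sum_lc_lG(t_l)\Big|=\left|\frac1{2\pi\mathrm i}\oint_{|t|=10}\frac{G(t)}t\prod_l\frac{t_l}{t_l-t}\,dt\right|\le e^{200\kappa(a)}4^{-J-1}\le e^{-L}.$$
Taking the supremum over $g$ completes the proof. ∎

### C.2. Large Factors

The next lemma converts a growth bound in the complex domain into a bounded unbiased estimator. Note that $(\operatorname{Im}\sqrt z)^2=(|z|-\operatorname{Re}z)/2$ for either square root of $z$.

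**Lemma 2** *Let $(F_y)$ be a countable family of entire functions on $\mathbb C^d$, real on $\mathbb R_+^d$, such that*
$$\sum_y|F_y(z)|\le V\exp\Big(\sum_i(\operatorname{Im}\sqrt{z_i})^2\Big).$$
*There is a real matrix $K$ with $\sum_y|K(x,y)|\le3^dV$ and $\mathbb EK(\mathrm{Poi}(\lambda),y)=F_y(\lambda)$ for all $x$, $y$, and $\lambda$.*

**Proof** Define $K$ by the Taylor expansion
$$e^{\sum_iz_i}F_y(z)=\sum_xK(x,y)\prod_i\frac{z_i^{x_i}}{x_i!}.$$
This gives the claimed expectation. Apply Cauchy's formula on the circles $|z_i|=x_i$, setting $z_i=0$ when $x_i=0$:
$$\sum_y|K(x,y)|\le V\prod_{i:\,x_i>0}\frac{x_i!\,e^{x_i}}{x_i^{x_i}}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x_i(1-\cos\theta)/2}\,d\theta .$$
Since $x!\le e\,x^{x+1/2}e^{-x}$ and $1-\cos\theta\ge2\theta^2/\pi^2$, each factor is at most $e\sqrt\pi/2<3$. ∎

**Lemma 3** *For $a\in[1,\infty)^d$, $L\ge1$, and $M:=2\sum_ia_i+8L$, there is a $\big(3^de^M,\,2e^{-L/a_*}\big)$-amplifier for $a$.*

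**Proof** Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and let $\mathcal E$ be the event $\sum_ia_iZ_i^2\le M$. By Chernoff's bound and the inequality $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,
$$\Pr(\mathcal E^c)\le e^{-M/(4a_*)}\prod_i\Big(1-\frac{a_i}{2a_*}\Big)^{-1/2}\le e^{-2L/a_*}.$$
Let $(\varphi_y)_{y\in\mathbb N^d}$ be the orthonormal Hermite basis. For $u\in\mathbb C^d$, define
$$\psi_y(u):=\mathbb E\Big[\mathbb 1_{\mathcal E}\,e^{\mathrm i\sum_i\sqrt{a_i}\,u_iZ_i}\,\varphi_y(Z)\Big].$$
Changing the sign of $u_i$ multiplies $\psi_y$ by $(-1)^{y_i}$. Hence $\psi_y(u)\psi_y(-u)$ is even in every variable, and equals $F_y(u_1^2,\dots,u_d^2)$ for an entire function $F_y$. For $\lambda\in\mathbb R_+^d$, we have $F_y(\lambda)=|\psi_y(\sqrt\lambda)|^2$.

In one dimension, $\mathbb E[e^{\mathrm ixZ}\varphi_y(Z)]=(\mathrm ix)^ye^{-x^2/2}/\sqrt{y!}$. So without the indicator, $|\psi_y(\sqrt\lambda)|^2$ would be exactly $P_{a*\lambda}(y)$. By Parseval's identity, the coefficient sequences with and without the indicator have $\ell_2$ norm at most one and are at distance $\sqrt{\Pr(\mathcal E^c)}$. Cauchy–Schwarz then gives
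$$\sum_y|F_y(\lambda)-P_{a*\lambda}(y)|\le2\sqrt{\Pr(\mathcal E^c)}\le2e^{-L/a_*}.$$

For complex $u$, the same two tools give
$$\sum_y|\psi_y(u)\psi_y(-u)|\le\sup_{\mathcal E}\exp\Big(2\sum_i\sqrt{a_i}\,|Z_i|\,|\operatorname{Im}u_i|\Big)\le\exp\Big(M+\sum_i(\operatorname{Im}u_i)^2\Big).$$
Lemma 2 now supplies the kernel. ∎

**Proof of Proposition 1** Apply Lemma 1 to the coordinates with $b_i\le1/40$ and Lemma 3 to the others. Each of the latter satisfies $1\le a_i\le1600(a_i-1)^2/a_i$. Both kernels therefore have row norms at most $e^{C(\kappa(a)+L)}$.

Take their tensor product. Row norms multiply, and errors $\eta_1,\eta_2$ combine to at most $\eta_1+\eta_2+\eta_1\eta_2\le5e^{-L/a_*}$. ∎

## Appendix D. Performance of the Estimator

We prove Theorem 1 with $c=1/(120C_0)$, in the notation of Section 4. The hypotheses give $\kappa(a)\le L$ and $d\le e^{L/4}\le m^{1/120}$. For large $m$, it follows that
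$$a_*\le\log m,\qquad s:=\min_is_i\ge\frac m{2\log m}\ge r,\qquad\kappa(a')\le\kappa(a)+2\gamma da_*\le2L.$$
Thus $K_i$ has row norms at most $V:=e^{3C_0L}=m^{1/10}$ and error at most $\eta_i:=5e^{-L/a_i'}$.

**Sample sizes** We have $\gamma n_i\ge2r$. By Chebyshev's inequality, sample $i$ runs out with probability at most $4/(\gamma^2n_i)\le4(\log m)/\sqrt m$. Since $|T_m|\le d$, these events add at most $4d^2(\log m)/\sqrt m$ to the risk.

We may therefore analyze the estimator with an unlimited supply of points. The counts $N_{ij}\sim\mathrm{Poi}(s_ip_i(j))$ are then independent of one another and of $\mathcal H$.

**Bias of the small-probability part** Let $Y\sim P_{mp(j)}$. Telescoping over the coordinates gives
$$f_j(Y/m)=\sum_{i:\,Y_i>0}\frac{Y_i}m\,h_{ij}(Y_1,\dots,Y_{i-1},Y_i-1).$$
Apply the identity $\mathbb E[N\phi(N-1)]=\lambda\,\mathbb E\phi(N)$ for $N\sim\mathrm{Poi}(\lambda)$, both here and in the definition of $\hat f_j^{\rm S}$:
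$$\Phi_j(p(j))=\sum_ip_i(j)\,\mathbb Eh_{ij}(Y_1,\dots,Y_i),\qquad \mathbb E\hat f_j^{\rm S}=\sum_ip_i(j)\,\mathbb E(K_ih_{ij})(N_{1j},\dots,N_{ij}).$$
These differ by at most $\sum_ip_i(j)\eta_i$. Given $\mathcal H$, the total bias is therefore at most $\sum_i\eta_i$.

To bound this sum, consider $\sum_ie^{-L/(2a_i')}$. The terms with $a_i'\le2$ total at most $de^{-L/4}\le1$. Every other term is at most $2a_i'/L\le8(a_i'-1)^2/(a_i'L)$, so those terms total at most $16$. Consequently,
$$\sum_i\eta_i\le5e^{-L/(2a_d')}\sum_ie^{-L/(2a_i')}\le85\,e^{-L/(4a_*)}.$$

**Variance of the small-probability part** Put $w_j:=\sum_ip_i(j)$. Then $\Pr(j\notin\mathcal H)\le e^{-rw_j}$ and $\mathbb E(\hat f_j^{\rm S})^2\le V^2(w_j^2+w_j/s)$. The conditional variance given $\mathcal H$ thus has expectation at most
$$V^2\sum_je^{-rw_j}\big(w_j^2+w_j/s\big)\le\frac{2V^2d}r,$$
where we used $we^{-rw}\le1/r$ and $\sum_jw_j=d$.

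**The large-probability part** Comparing both terms with $f_j(p(j))$ gives
$$\mathbb E|\hat f_j^{\rm L}-\Phi_j(p(j))|\le2\sum_i\sqrt{p_i(j)/s}.$$
Since $|\mathcal H|\le dr$, Cauchy–Schwarz bounds the sum over $j\in\mathcal H$ by $2d\sqrt{dr/s}$.

Combining these bounds with (1),
$$\mathbb E|\hat f-T_m|\le85\,e^{-L/(4a_*)}+V\sqrt{\frac{2d}r}+2d\sqrt{\frac{dr}s}+\frac{d+4d^2\log m}{\sqrt m}.$$
For large $m$, the last three terms total at most $m^{-1/10}\le e^{-L}$. The risk is therefore at most $86\,m^{-c/a_*}$. ∎

## Appendix E. Hiding a Bit in the Probabilities of a Symbol

A *pair* consists of two nonnegative random vectors $U^0,U^1$ on the same coordinates, with equal means. For random $U$, the notation $\mathrm{Poi}(U)$ refers to the corresponding Poisson mixture.

- The pair is *$(\Gamma,\delta)$-decodable* if there are sets $D_0,D_1$ of count vectors, at $\ell_1$ distance at least $\Gamma>0$, with $\Pr(\mathrm{Poi}(U^\sigma)\notin D_\sigma)\le\delta$ for $\sigma=0,1$.
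- Its *leakage* at $a$ is the total variation distance between $\mathrm{Poi}(U^0/a)$ and $\mathrm{Poi}(U^1/a)$.

A positive distance on the lattice is at least one. By Poisson thinning, leakage does not increase when an entry of $a$ increases. Fix $\delta_0:=20^{-60}$.

### E.1. One Coordinate with a Large Factor

**Lemma 4** *There are an even random integer $\xi_0$ and an odd random integer $\xi_1$, with finite fourth moments, for which the following holds. For all $H,a>0$, the variables $U^\sigma:=H^2\xi_\sigma^2$ form a $(1,4/H^2)$-decodable pair with leakage at most $Ce^{-a/(4H^2)}$ at $a$.*

**Proof** The Jackson-type kernel
$$w(z):=\left(\frac{\sin(\pi z/12)}{\pi z/12}\right)^6$$
is entire and nonnegative on $\mathbb R$. It satisfies $|w(z)|\le Ce^{\pi|\operatorname{Im}z|/2}(1+|z|)^{-6}$.

Suppose $\Psi$ is entire and $|\Psi(z)|\le(1+|z|)^2e^{\alpha(\operatorname{Im}z)^2}$. Integrate $\pi w(z)\Psi(z)/\sin(\pi z)$ around rectangles with horizontal sides $\operatorname{Im}z=\pm v$, where $v\ge1$, and vertical sides at half-integers tending to $\pm\infty$. The vertical contributions vanish in the limit. On the horizontal sides, $|\sin\pi z|\ge e^{\pi v}/4$. Hence
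$$\Big|\sum_{l\in\mathbb Z}(-1)^lw(l)\Psi(l)\Big|\le Ce^{\alpha v^2-\pi v/2}. \tag{2}$$
Taking $\alpha=0$ and $v\to\infty$ shows that the sum vanishes for $\Psi=1$ and for $\Psi=z^2$.

Let $\xi_\sigma$ have probabilities proportional to $w(l)$ on the integers $l\equiv\sigma\pmod2$. The two normalizing constants are then equal and at least $w(0)=1$. The second moments agree, and the fourth moments are finite.

For $g:\mathbb N\to[-1,1]$, put $\zeta=H^2z^2/a$ and $\Psi(z)=\sum_yg(y)e^{-\zeta}\zeta^y/y!$. Then
$$|\Psi(z)|\le e^{|\zeta|-\operatorname{Re}\zeta}=e^{2H^2(\operatorname{Im}z)^2/a}.$$
With $v=\pi a/(8H^2)$, inequality (2) bounds the leakage by $Ce^{-\pi^2a/(32H^2)}\le Ce^{-a/(4H^2)}$. If this $v$ is below one, the claim holds after enlarging $C$.

Finally, let $D_\sigma$ consist of the $y$ with $|\sqrt y-Hl|<H/2$ for some integer $l\equiv\sigma\pmod2$. These sets are disjoint. For $Y\sim\mathrm{Poi}(\mu)$ with $\mu>0$, we have $\mathbb E(\sqrt Y-\sqrt\mu)^2\le\mathbb E(Y-\mu)^2/\mu=1$, and the case $\mu=0$ is trivial. Markov's inequality bounds the decoding error by $4/H^2$. ∎

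Set $H_0:=2/\sqrt{\delta_0}$ and $B:=\max\{2,\ H_0^2\max_\sigma(\mathbb E\xi_\sigma^4)^{1/2}\}$. We use Lemma 4 only with $H\le H_0$. Every pair below then satisfies
$$\mathbb E(U_i^\sigma)^2\le B^2\qquad\text{for all }i\text{ and }\sigma. \tag{3}$$

### E.2. Many Coordinates with Small Factors

**Lemma 5** *There is a constant $E_0$ for which the following holds. If $a>1$, $b=1-1/a$, and $\ell b^2\ge E_0$, then some pair on $\{1,2\}^\ell$ is $(c\ell b,\delta_0)$-decodable and has leakage at most $e^{-c\ell b^2}$ at $(a,\dots,a)$.*

**Proof** Let $X$ be uniform on $\{1,2\}$. For $t>0$, define
$$Q_t:=\frac{P_t+P_{2t}}2,\qquad \iota_t(x,y):=\log\frac{P_{tx}(y)}{Q_t(y)},\qquad I(t):=\mathbb E\,\iota_t(X,\mathrm{Poi}(tX)).$$
The variable $\iota_t-\log2$ is the logarithm of the posterior probability of the true input. Hence $\iota_t\le\log2$, and $\operatorname{Var}\iota_t\le2\max_{0<u\le1}u\log^2u<2$. On vectors, $\iota_t$ denotes the sum over coordinates.

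*An information gap.* Given $X$, let $N\sim\mathrm{Poi}((1-b)X)$ and $N'\sim\mathrm{Poi}(bX)$ be independent. Their sum is sufficient for $X$, so $I(1)-I(1-b)$ equals the conditional mutual information $I(X;N'\mid N)$.

The event $N=0$ has probability at least $e^{-2}$. Given this event, each value of $X$ has probability at least $1/4$. Relative entropy dominates the squared $\ell_2$ distance between square roots, so the triangle inequality gives
$$I(1)-I(1-b)\ge\frac{e^{-2}}8\big\|\sqrt{P_b}-\sqrt{P_{2b}}\big\|_2^2=\frac{e^{-2}}4\Big(1-e^{-(\sqrt2-1)^2b/2}\Big)\ge\frac b{400}.$$
Put $t:=1-b$ and $\theta:=\ell b/2400$. Then $\ell I(1)\ge\ell I(t)+6\theta$.

*The pair.* Draw $J:=\lceil e^{\ell I(t)+2\theta}\rceil$ independent uniform words $x^1,\dots,x^J\in\{1,2\}^\ell$. Let $U^1$ be uniform on the list of the $2J$ words $x^u$ and $(3,\dots,3)-x^u$. Let $U^0$ be uniform on the whole cube. All coordinate means equal $3/2$.

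*Leakage.* Put $\tau:=\ell I(t)+\theta$, and split $P_{tx}(y)$ according to whether $\iota_t(x,y)\le\tau$. For uniform $x$, the part with $\iota_t\le\tau$ has second moment at most $e^\tau Q_t^{\otimes\ell}(y)^2$. The other part has expected total mass $\Pr(\iota_t>\tau)$. Therefore
$$\mathbb E\Big\|\frac1J\sum_uP_{tx^u}-Q_t^{\otimes\ell}\Big\|_1\le\sqrt{\frac{e^\tau}J}+2\Pr(\iota_t>\tau)\le3e^{-\theta^2/(5\ell)}.$$
The last step uses the one-sided Bernstein inequality and $\theta\le\ell$. The same bound holds for the complemented words. By convexity, it also bounds the expected leakage.

*Decoding.* Let $\Lambda(y)$ be the log-likelihood ratio of $\mathrm{Poi}(U^1)$ to $\mathrm{Poi}(U^0)$. Any Poisson mixture $P$ with means in $[1,2]^\ell$ satisfies $(y_i+1)P(y+e_i)/P(y)\in[1,2]$. Hence $\Lambda$ is 1-Lipschitz, and the sets
$$D_0:=\{\Lambda\le\theta\},\qquad D_1:=\{\Lambda\ge2\theta\}$$
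are at distance at least $\theta$. Under $U^0$, we have $\mathbb Ee^\Lambda=1$, so the error is at most $e^{-\theta}$.

For large $E_0$, we have $\theta\ge\log4$, and thus $\log(2J)\le\ell I(1)-3\theta$. For $Y\sim\mathrm{Poi}(U^1)$, keeping one term of the mixture gives $\Lambda(Y)\ge\iota_1(U^1,Y)-\log(2J)$. An error therefore requires $\iota_1(U^1,Y)<\ell I(1)-\theta$. Averaged over the list, $U^1$ is uniform on the cube, so Chebyshev's inequality bounds the mean error by $2\ell/\theta^2$.

By Markov's inequality, some list makes both this error and the leakage at most three times their means. Since $\theta^2/\ell=\ell b^2/2400^2$, a sufficiently large $E_0$ gives the lemma. ∎

### E.3. Combining Pairs

We first combine pairs that satisfy a common leakage bound.

**Lemma 6** *Suppose $\ell$ pairs on disjoint blocks of coordinates are $(1,\delta_0)$-decodable, and each has leakage at most $e^{-E}$, where $E\ge40$. Then some pair on their union is $(\ell/60,10^{-\ell})$-decodable and has leakage at most $e^{-\ell E/40}$.*

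**Proof** We need random words $W^0,W^1\in\{0,1\}^\ell$ with two properties. Their supports must be at Hamming distance at least $\ell/20$, and their marginals must agree on every set of fewer than $\ell/20$ positions. For $\ell\le20$, the two constant words suffice.

For $\ell>20$, choose a binary $\ell\times\lfloor\ell/2\rfloor$ matrix $G$ and a vector $v\in\mathbb F_2^\ell$ uniformly at random. Call a vector *light* if its weight is below $\ell/20$. There are at most $2^{0.29\ell}$ light vectors. So each of the following events has probability at most $2^{1/2-0.21\ell}<1/2$:

- some nonzero light vector $u$ satisfies $u^{\mathsf T}G=0$;
- $v$ differs from a vector in the range of $G$ by a light vector.

Fix $G$ and $v$ for which neither occurs. Then $W^\sigma:=Gx+\sigma v$, with $x$ uniform, has both properties.

Given $W^\sigma$, draw block $t$ independently from member $W_t^\sigma$ of its pair. This defines $U^\sigma$, and it preserves the equality of means.

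Decode block $t$ as $1$ exactly when its counts lie in its set $D_1$. The probability of more than $\ell/60$ mistakes is at most $2^\ell\delta_0^{\ell/60}=10^{-\ell}$. Let the new set $D_\sigma$ consist of the count vectors whose decoded word is within $\ell/60$ of the support of $W^\sigma$. Vectors in $D_0$ and $D_1$ then differ in at least $\ell/60$ blocks.

For the leakage, put $\rho=e^{-E}$. The two observed laws of block $t$ can be written as $(1-\rho)\nu_t+\rho\nu_t^0$ and $(1-\rho)\nu_t+\rho\nu_t^1$. Thus each block consults its bit independently with probability $\rho$. If fewer than $\ell/20$ blocks do so, the law of the observation does not depend on $\sigma$. The leakage is therefore at most $2^\ell\rho^{\ell/20}\le e^{-\ell E/40}$. ∎

For unequal bounds we use dyadic grouping. Given $x_1\ge\dots\ge x_q\ge0$, consider the groups $\mathcal G_u=\{2^u,\dots,2^{u+1}-1\}$, $u\ge0$, that are contained in $[q]$. Then
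$$\sum_u|\mathcal G_u|\min_{t\in\mathcal G_u}x_t\ \ge\ \frac12\sum_tx_t. \tag{4}$$
Indeed, the last entry of $\mathcal G_u$ bounds the entries with indices from $2^{u+1}-1$ to $2^{u+2}-2$. There are at most $2^{u+1}$ of these, and the ranges cover $[q]$.

**Lemma 7** *Suppose pairs on disjoint blocks are $(1,\delta_0)$-decodable and have leakages at most $e^{-E_1},\dots,e^{-E_q}$, with every $E_t\ge40$. Then some pair on their union is $(1,1/8)$-decodable and has leakage at most $\exp(-\sum_tE_t/80)$.*

**Proof** Sort the $E_t$ in decreasing order and apply Lemma 6 to each dyadic group. Set unused coordinates to zero. To encode $\sigma$, choose one bit per group, uniformly subject to their parity being $\sigma$, and encode these bits independently. Decoding each bit and taking the parity fails with probability at most $\sum_{u\ge0}10^{-2^u}<1/8$.

Suppose there are $g$ groups, with observed laws $\nu_u^0$ and $\nu_u^1$. The two joint laws differ by $2^{1-g}\bigotimes_u(\nu_u^0-\nu_u^1)$. Their total variation distance is thus the product of the group leakages, and (4) gives the bound. ∎

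## Appendix F. The Converse

### F.1. From Pairs to Risk Bounds

Put $\gamma:=m^{-1/4}$ and $\tilde a:=a/(1+\gamma)$.

**Lemma 8** *Let $d\le m^{1/10}$ and $a_*\le\log^2m$. Suppose a pair satisfies (3) and has leakage at most $m^{-2}$ at $\tilde a$. If $g:\mathbb N^d\to\mathbb R$ is 1-Lipschitz and*
$$G:=\mathbb Eg(\mathrm{Poi}(U^1))-\mathbb Eg(\mathrm{Poi}(U^0))\ge m^{-1/4},$$
*then $R(n,m)\ge G/(13B)$ for large $m$.*

**Proof** Extend $g$ to a 1-Lipschitz function on $\mathbb R_+^d$. Let $k_0:=\lfloor m/(2B)\rfloor$, and put $f_j(x):=g(mx)/m$ for $j\in[k_0+1]$.

Under hypothesis $\sigma$, draw $q(1),\dots,q(k_0)$ independently with the law of $U^\sigma/m$. Set
$$q_i(k_0+1):=1-k_0\,\mathbb EU_i^\sigma/m\ge1/2,$$
which does not depend on $\sigma$. The total mass $Z_i:=\sum_jq_i(j)$ has mean $1$ and variance at most $B/m$. Put $p_i:=q_i/Z_i$, so that $\|p_i-q_i\|_1=|Z_i-1|$.

Let $t_\sigma$ be the mean of $\bar T(q)$ under hypothesis $\sigma$. Then $t_1-t_0=k_0G/m\ge G/(3B)$. Because $\Phi_j$ is 1-Lipschitz,
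$$\operatorname{Var}\bar T(q)\le k_0\,\mathbb E\|U^\sigma\|_1^2/m^2\le Bd^2/m.$$
Together with (1), this gives
$$\mathbb E|T_m(f,p)-t_\sigma|\le(1+2\sqrt B)\,d/\sqrt m=o(G). \tag{5}$$

Now observe Poisson counts with means $(1+\gamma)n_iq_i(j)$. Their laws under the two hypotheses are at total variation distance at most $k_0m^{-2}\le1/m$. Every test therefore has average error probability at least $1/2-o(1)$.

Given $q$, the points of coordinate $i$, put in random order, form an i.i.d. sample from $p_i$ of Poisson length. Unconditionally, this length has mean $(1+\gamma)n_i$ and variance at most $(2+4B)n_i$. So all lengths are at least $n_i$, except with probability $O(d\log^2m/\sqrt m)=o(1)$.

Take any estimator with worst-case risk $R'$ for $f$. Run it on the first $n_i$ points of each sample, and guess the $\sigma$ whose $t_\sigma$ is nearer to its output. By (5) and Markov's inequality, this test errs with probability at most $6BR'/G+o(1)$. Hence $R'\ge G/(13B)$. ∎

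### F.2. Proof of Theorem 2

Enlarging a sample cannot increase the risk. We therefore replace each $n_i$ by $\max\{n_i,\lceil m/\log^2m\rceil\}$. If this changes a sample, its new factor is at least $\frac12\log^2m$. For large $m$, the hypothesis $\kappa(a)\ge C\log m$ then still holds, and each claimed lower bound changes by at most a factor of two. So we may assume $a_*\le\log^2m$ in the lower bounds.

We use only the coordinates with $\tilde a_i>1$, and set the others to zero. Write $\tilde b_i:=1-1/\tilde a_i$. The cost of the coordinates we use is
$$\tilde\kappa:=\sum_{i:\,\tilde a_i>1}\tilde a_i\tilde b_i^2\ \ge\ \kappa(a)-\gamma da_*\ \ge\ \kappa(a)-1.$$

Choose constants $A$ and $c_1$ with $c_1A\ge40$ such that Lemma 4, with $H=H_0$, gives leakage at most $e^{-c_1\tilde a_i}$ whenever $\tilde a_i\ge A$. Enlarge $E_0$ so that the exponent in Lemma 5 is also at least $40$.

**Part 1** Each coordinate with $\tilde a_i\ge A$ supplies a pair with exponent $c_1\tilde a_i\ge c_1\tilde a_i\tilde b_i^2$.

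Sort the remaining coordinates by decreasing $\tilde b_i$ and form dyadic groups. Give each group the weight $|\mathcal G_u|\min_{i\in\mathcal G_u}\tilde b_i^2$. By (4), the weights total at least $1/(2A)$ times the cost of these coordinates. The groups of weight below $E_0$ account for at most $E_0(1+\log_2d)$, and we discard them. Apply Lemma 5 to every other group, using its smallest factor.

We now have $(1,\delta_0)$-decodable pairs on disjoint blocks. Each exponent is at least $40$, and the exponents sum to at least
$$c_2\tilde\kappa-C_2(1+\log_2d)$$
for absolute constants $c_2,C_2$. If the constant in the theorem is large enough, this sum is at least $160\log m$. Lemma 7 then gives a $(1,1/8)$-decodable pair with leakage at most $m^{-2}$.

Apply Lemma 8 with $g=\mathbb 1_{D_1}$, for which $G\ge3/4$. If $0\notin D_1$, the resulting target is a pattern count. Otherwise it is a known constant minus the pattern count of the complement of $D_1$.

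**Part 2** Write $a$ for the common factor, and put $b=1-1/a$.

If $\tilde a\ge A$, apply Lemma 6 to $d$ copies of the pair in Lemma 4. This gives separation $\Gamma=d/60$ and leakage at most $e^{-c_1\tilde\kappa/40}$.

If $\tilde a<A$, apply Lemma 5 with $\ell=d$, noting that $d\tilde b^2\ge\tilde\kappa/A$. This gives $\Gamma=cd\tilde b$. Since $b^2=\kappa(a)/(ad)\ge4\gamma^2$, we have $\tilde b\ge b-\gamma\ge b/2$.

In both cases, the leakage is at most $m^{-2}$, the decoding error is at most $1/10$, and $\Gamma\ge cdb$. Also $db\ge1/2$: this is clear for $a\ge2$, and otherwise $db\ge db^2=\kappa(a)/a$. The function
$$g(y):=\min\{\Gamma,\ \operatorname{dist}_{\ell_1}(y,D_0)\}$$
has gap $G\ge0.8\,\Gamma$. Lemma 8 yields $R(n,m)\ge cdb$.

For the upper bound, regard each observed sample as the first $n$ points of an $m$-sample. Then $|f(\hat p^{(n)})-f(\hat p^{(m)})|\le2db$. Changing one point changes $f(\hat p^{(m)})$ by at most $2/m$, so the Efron–Stein inequality gives $\operatorname{Var}f(\hat p^{(m)})\le2d/m$. The empirical estimator therefore has risk at most $2db+\sqrt{2d/m}\le3db$.

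**Part 3** The property $f(p)=p_1(1)$ has $T_m(f,p)=p_1(1)$. Estimating this Bernoulli mean from at most $m$ observations has risk at least $c/\sqrt m$. This proves the claim when $a_*<480$.

Otherwise, apply Lemma 4 to a coordinate with $a_i=a_*$, taking
$$H^2:=\min\Big\{H_0^2,\ \frac{a_*}{24\log m}\Big\}.$$
Since $\tilde a_i\ge a_*/2$, the leakage is at most $Cm^{-3}\le m^{-2}$.

The entire function $F(z):=\cos(\pi\sqrt z/H)$ satisfies $F(U^\sigma)=(-1)^\sigma$ and
$$|F(z)|\le\exp\Big(\frac{\pi^2}{4H^2}+(\operatorname{Im}\sqrt z)^2\Big).$$
By Lemma 2, $F$ has an unbiased estimator $g_0$ bounded by $V_0:=3e^{\pi^2/(4H^2)}$. The function $g:=-g_0/(2V_0)$ is 1-Lipschitz on $\mathbb N$, and its gap is
$$G=1/V_0\ge c\,m^{-60/a_*}\ge m^{-1/4}.$$
Lemma 8 completes the proof. ∎

## Appendix G. Remaining Proofs

**Proof of Corollary 1** If the displayed quantity is a sufficiently small multiple of $\log m$, Theorem 1 gives $R\le C\varepsilon^2\le\varepsilon$.

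If it is a sufficiently large multiple, so is one of its two terms. When that term is $\kappa(a)$, part 1 of Theorem 2 gives $R\ge c$. Otherwise, part 3 gives $R\ge c\sqrt\varepsilon$. Both bounds exceed $\varepsilon$ when $\varepsilon$ is below a small constant. ∎

**Proof of Corollary 2** Put $x:=(a-1)^2/a$. Then $x\le a\le x+2$ and $a-1=\Theta(x+\sqrt x)$. The quantity in Corollary 1 lies between $d_\varepsilon x$ and $d_\varepsilon x+2\log(1/\varepsilon)$.

For $a\le n$, we have $\log n\le\log m\le2\log n$. So $d_\varepsilon x\le c\log n$ is sufficient for error $\varepsilon$, and $d_\varepsilon x\le C\log n$ is necessary. Factors $a>n$ have $x\ge C\log m$ and are unattainable. Rounding $m$ to an integer changes $a$ by at most $1/n$, which is negligible. ∎

**Proof of Theorem 3** For the lower bound, take properties that depend on only one of the two groups, and fix the distributions in the other group.

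For the upper bound, write the argument of $f_j$ as $(x,x')$, according to the partition $S,S'$. Decompose
$$f_j(x,x')=f_j(0,x')+u_j(x,x').$$
The first terms form a Lipschitz property of the distributions in $S'$. Its target can be estimated with risk arbitrarily close to $R_{S'}$. The function $u_j$ is 1-Lipschitz in $x$, is 2-Lipschitz in $x'$, and vanishes when $x=0$.

Let $(y,y')$ be the empirical distributions of hypothetical samples of the target sizes, independent of the data. Let $\hat p'$ be the observed empirical distributions in $S'$. The set $\mathcal J:=\{j:y(j)\ne0\}$ has at most $\sum_{t\in S}m_t$ elements and is independent of $(y',\hat p')$. Therefore
$$\mathbb E\Big|\sum_j\big[u_j(y(j),y'(j))-u_j(y(j),\hat p'(j))\big]\Big|\overset{(a)}\le4\,\mathbb E\sum_{i\in S'}\sum_{j\in\mathcal J}\sqrt{\frac{p_i(j)}{n_i}}\overset{(b)}\le4\sum_{i\in S'}\sqrt{\frac{\sum_{t\in S}m_t}{n_i}},$$
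where $(a)$ compares both empirical frequencies with $p_i(j)$, and $(b)$ is Cauchy–Schwarz.

Given $\hat p'$, the functions $u_j(\cdot,\hat p'(j))$ define a known additive Lipschitz property of the distributions in $S$. Its target is $\mathbb E_y\sum_ju_j(y(j),\hat p'(j))$, which the samples in $S$ estimate with risk arbitrarily close to $R_S$. Adding the two estimates proves the theorem. ∎

For the example following Theorem 3, let $a$ be the integer part of a small multiple of $\log n/\log\log n$, and set $m_i=an_i$. Split off the largest sample repeatedly, and apply Theorem 1 to each single distribution. The total risk is at most
$$Cd\,n^{-c/a}+4d\sqrt{2a/\log^4n}=o(1).$$
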